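# A Graphoid for Convex Sets of Probability Measures, and Why It Needs an Order

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether any concept of independence for convex credal sets has the separation properties of stochastic independence. For sets of positive densities, the answer depends on whether the networks under consideration share an order of the variables. Given an order, a concept called *sequential independence* is constructed. It satisfies all five graphoid properties, implies strong and epistemic independence, and holds for every d-separation in the strong extension of a network that follows the order. With this concept, the standard Markov condition implies d-separation in every extension, and its natural extension is the strong extension. The order cannot be removed. If a semi-graphoid concept accepts the d-separations of strong extensions under two orders that differ by exchanging two six-valued variables, then it declares independence for a single probability density that does not factorize.

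## 1 Introduction

A *credal set* represents uncertainty by a convex set of probability measures [16]. A *credal network* attaches such sets to the nodes of a directed acyclic graph. For the graph to play the role it has in a Bayesian network, the Markov condition should imply every independence displayed by d-separation. In probability theory this follows from the semi-graphoid properties [14].

Cozman [2] showed that the implication fails for epistemic independence, and traced the failure to the *contraction* property. He proposed two repairs: to impose a contraction condition on extensions, or to strengthen the Markov condition. A more basic question remains. Is there a concept of independence for credal sets that needs no repair?

Published work has examined the candidates one at a time. Requiring every measure in the set to factorize conflicts with convexity [7, 8]. De Campos and Moral [7] proposed factorizing the set as a whole, and left its graphoid properties open. Graphoid properties were later studied for versions of strong independence [3, 10], for epistemic independence [5] and for Kuznetsov independence [4], with contraction as the recurring obstacle. Under epistemic irrelevance, the natural extension obeys a weaker, asymmetric separation criterion [6].

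This paper answers the question in both directions. Section 4 shows that, once the variables are ordered, every credal set has a unique finest factorization. This leads to sequential independence, which is a graphoid. Section 5 shows that sequential independence describes exactly the d-separations of strong extensions that follow the order. Section 6 shows that two orders can already be incompatible, whatever the concept of independence. That result makes no assumption about conditioning, and it uses only positive densities. Proofs are in Appendix A.

## 2 Credal sets

Variables have finitely many values, and bold letters denote finite collections of variables. A credal set $K(\mathbf N)$ is a nonempty compact convex set of **everywhere positive** densities for $\mathbf N$. Marginal and conditional credal sets are formed elementwise. For sets of functions, $F\cdot G=\{fg:f\in F,\ g\in G\}$. The convex hull is denoted by $\operatorname{conv}$. Binary variables take values $\pm1$, and $c_\lambda(x)=(1+\lambda x)/2$ is the density with mean $\lambda$.

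**Definition 1** *A* concept of independence *is a rule that decides each statement $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$, for disjoint collections, from these variables and the marginal credal set $K(\mathbf X,\mathbf Y,\mathbf Z)$. The concept is* proper *if, whenever $K(X,Y)=\{p\}$ and $(X\perp Y)$ holds, $p(X,Y)=p(X)p(Y)$.*

Thus independence must be a property of the lower expectations for the variables involved. Properness only excludes concepts that contradict probability theory.

Two standard concepts are used below. *Strong independence* holds if every extreme point of $K(\mathbf X,\mathbf Y,\mathbf Z)$ makes $\mathbf X$ and $\mathbf Y$ stochastically independent given $\mathbf Z$. *Epistemic independence* holds if $K(\mathbf X|\mathbf y,\mathbf z)=K(\mathbf X|\mathbf z)$ and $K(\mathbf Y|\mathbf x,\mathbf z)=K(\mathbf Y|\mathbf z)$ for all values.

A concept is a *semi-graphoid* if the first four properties below hold in every credal set. It is a *graphoid* if all five hold.

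- **Symmetry:** $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ implies $(\mathbf Y\perp\mathbf X\mid\mathbf Z)$.
- **Decomposition:** $(\mathbf X\perp\mathbf Y,\mathbf W\mid\mathbf Z)$ implies $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$.
- **Weak union:** $(\mathbf X\perp\mathbf Y,\mathbf W\mid\mathbf Z)$ implies $(\mathbf X\perp\mathbf Y\mid\mathbf W,\mathbf Z)$.
- **Contraction:** $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ and $(\mathbf X\perp\mathbf W\mid\mathbf Y,\mathbf Z)$ imply $(\mathbf X\perp\mathbf Y,\mathbf W\mid\mathbf Z)$.
- **Intersection:** $(\mathbf X\perp\mathbf Y\mid\mathbf W,\mathbf Z)$ and $(\mathbf X\perp\mathbf W\mid\mathbf Y,\mathbf Z)$ imply $(\mathbf X\perp\mathbf Y,\mathbf W\mid\mathbf Z)$.

## 3 Graphical models

A credal network gives each node $A$ a local credal set for each value of its parents $\operatorname{pa}(A)$. An *extension* is a joint credal set whose conditional densities $p(A|\operatorname{pa}(A))$ lie in the local sets. The *strong extension* is the convex hull of all products $\prod_A p(A|\operatorname{pa}(A))$ of local choices. The *Markov condition* makes each node independent of its nondescendants other than its parents, given its parents.

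Two classical facts are needed.

1. For a semi-graphoid relation that holds whenever one side is empty, the Markov condition implies every d-separation [14].
2. Let $\mathbf N^+$ consist of $\mathbf X,\mathbf Y,\mathbf Z$ and their ancestors. Call a node together with its parents a *family*. Then $\mathbf Z$ d-separates $\mathbf X$ and $\mathbf Y$ if and only if $\mathbf N^+\setminus\mathbf Z$ can be partitioned into $\mathbf X^+\supseteq\mathbf X$ and $\mathbf Y^+\supseteq\mathbf Y$ so that no family of a node in $\mathbf N^+$ meets both parts [9].

Let $\prec$ be a linear order on all variables, such as an order in time. To have room for auxiliary nodes, assume that every finite collection is preceded, and also followed, by variables with any prescribed number of values. A network *follows* $\prec$ if all its arcs point forward.

**Definition 2** *A concept is* sound for $\prec$ *if d-separation implies independence in the strong extension of every credal network that follows $\prec$.*

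Strong and epistemic independence are sound for every order [2]. The problem is to be proper, sound and a semi-graphoid at once.

## 4 Sequential independence

For $A\in\mathbf N$, let $\mathbf N_A$ be the variables of $\mathbf N$ that precede $A$. For $\mathbf S\subseteq\mathbf N$, an *$\mathbf S$-factor on $\mathbf N$* is a product
$$f=\prod_{A\in\mathbf S}f_A(A|\mathbf N_A)$$
of positive conditional densities. A factor on $\mathbf N$ is also a factor on any larger collection. Such products appear as realization plans in game theory [15] and as c-factors in causal inference [13].

Say that $\mathbf S$ *splits* $K(\mathbf N)$ if
$$K(\mathbf N)=\operatorname{conv}(F\cdot G),\tag{1}$$
where $F$ is a compact set of $\mathbf S$-factors and $G$ is a compact set of $(\mathbf N\setminus\mathbf S)$-factors. The conditional densities within either part may be linked in any way, but the two parts are chosen separately.

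**Theorem 1** *In Expression (1), $\operatorname{conv}F$ is determined by $K$ and $\mathbf S$; denote it by $K_{\mathbf S}$. The collections that split $K(\mathbf N)$ form a Boolean algebra. If its atoms are $\mathbf S_1,\dots,\mathbf S_m$, then*
$$K(\mathbf N)=\operatorname{conv}(K_{\mathbf S_1}\cdots K_{\mathbf S_m}).$$

**Definition 3** *Let $\mathbf N=\mathbf X\cup\mathbf Y\cup\mathbf Z$. Then $\mathbf X$ and $\mathbf Y$ are* sequentially independent *given $\mathbf Z$ if Expression (1) holds for some $\mathbf S$ with $\mathbf X\subseteq\mathbf S\subseteq\mathbf X\cup\mathbf Z$, where the members of $F$ are factors on $\mathbf X\cup\mathbf Z$ and the members of $G$ are factors on $\mathbf Y\cup\mathbf Z$.*

This strengthens the type-3 independence of de Campos and Moral [7], in which $F$ and $G$ need not consist of factors. For empty $\mathbf Z$ it gives the usual strong product $\operatorname{conv}(K(\mathbf X)\cdot K(\mathbf Y))$.

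**Example 1** Take a credal set $F$ for $(\mathbf X,\mathbf Z)$ and a compact set $G$ of positive conditional densities, and let
$$K(\mathbf X,\mathbf Y,\mathbf Z)=\operatorname{conv}\{f(\mathbf x,\mathbf z)\,g(\mathbf y|\mathbf z):f\in F,\ g\in G\}.\tag{2}$$
Suppose the conditioning variables on which the members of $G$ actually depend precede all of $\mathbf Y$. Then $\mathbf X$ and $\mathbf Y$ are sequentially independent given $\mathbf Z$, with $\mathbf S=\mathbf X\cup\mathbf Z$. ◊

**Theorem 2** *Sequential independence is a graphoid. It implies strong and epistemic independence, and so it is proper.*

The difficulty is contraction. Its first premise concerns a marginal credal set, and marginalization can send extreme points to the interior, where that premise says little about them. Abstract theories of factorization obtain contraction from a division operation [12], which convex sets lack. The proof uses a substitute: lexicographic maximization of the conditional probabilities specified by $G$ selects a face that is an exact copy of $\operatorname{conv}F$. Such a copy is also present in the marginal credal set.

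Positivity is essential to this argument.

**Example 2** Allow zero probabilities for the moment, and let $Y\prec X$. Generate $K(Y,W)$ by
$$c_1(y)c_0(w),\qquad c_{-1}(y)c_0(w),\qquad c_0(y)c_{1/2}(w).$$
Attach $X$ by all conditional densities $c_{\lambda(y)}(x)$ with $|\lambda(y)|\le1/2$. Then $(X\perp W\mid Y)$ by Example 1. Also $(X\perp Y)$, because $K(X,Y)$ is generated by the four products $c_{\pm1}(y)c_{\pm1/2}(x)$. Yet $c_0(y)c_{1/2}(w)c_{y/2}(x)$ is an extreme point, on the face where $W$ has mean $1/2$, and it makes $X$ depend on $Y$. So contraction fails. ◊

## 5 The Markov condition

The next theorem shows that Definition 3 is not an arbitrary choice.

**Theorem 3** *Collections $\mathbf X$ and $\mathbf Y$ are sequentially independent given $\mathbf Z$ if and only if $K(\mathbf X,\mathbf Y,\mathbf Z)$ is a marginal of the strong extension of a network that follows $\prec$ and in which $\mathbf Z$ d-separates $\mathbf X$ and $\mathbf Y$.*

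So sequential independence is sound for $\prec$, and every concept that is sound for $\prec$ accepts all its statements.

**Theorem 4** *Take a credal network that follows $\prec$, and read the Markov condition with sequential independence. In every extension that satisfies this condition, d-separation implies sequential, strong and epistemic independence. The largest such extension exists and is the strong extension.*

The failure of d-separation in [2, Example 1] is therefore impossible with sequential independence, and no condition beyond the standard Markov condition is needed.

## 6 Two orders

Stochastic independence does not refer to an order of the variables. One might hope to remove the order from Definition 3, for instance by accepting the statements of all orders and closing them under the semi-graphoid properties. No such attempt can succeed.

**Theorem 5** *Let $\prec'$ be obtained from $\prec$ by exchanging two variables with six values each. No proper semi-graphoid concept of independence is sound for both $\prec$ and $\prec'$. In particular, no proper semi-graphoid concept accepts the d-separations of all strong extensions.*

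The proof uses only finitely generated credal sets, and only the statements of Example 1. Just one of these statements uses $\prec'$. The theorem applies to strong, epistemic and type-3 independence, and to any other proper concept that accepts Expression (2) without regard to order.

The obstruction comes from densities $\mu(u_1)\nu(u_2)\varphi(u_1,u_2)$ with marginals $\mu$ and $\nu$, a form due to Sarmanov [11]. One order separates $\mu$ from $(\nu,\varphi)$. The other separates $\nu$ from $(\mu,\varphi)$. Contraction then separates $\varphi$ from $(\mu,\nu)$, which neither order does. In this third factorization, variation in $\varphi$ can hide a dependence inside a marginal credal set. Further uses of contraction turn the hidden dependence into a single dependent density.

## 7 Discussion

For every order, Theorems 2 and 3 give a proper and sound graphoid. By Theorem 5, a single exchange of variables can destroy this possibility. Convexity, strong extensions and the graphoid properties are thus compatible, but the concept of independence must refer to an order.

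Sequential independence also gives a form of the belief separation sought in [2], stated in terms of sets. In Definition 3, $F$ can be replaced by any other compact set of factors of the same kind. This changes neither $G$ nor the independence.

Two limitations should be noted. First, sequential independence is defined by factorization, and it is not derived here from epistemic independence. Second, for a single density it agrees with stochastic independence when $\mathbf Z$ precedes $\mathbf X$ or precedes $\mathbf Y$ (Example 1), but it can be stricter otherwise. For instance, if $X\prec Y\prec Z$, it requires $X$ and $Y$ to be marginally independent as well. It remains open whether a semi-graphoid can be sound for one order and agree with stochastic independence on every single density.

## A Proofs

### A.1 Factors and faces

Let $k$ be the number of joint values of $\mathbf N\setminus\mathbf S$. By the chain rule, a positive function $f$ is an $\mathbf S$-factor on $\mathbf N$ if and only if $f/k$ is a density under which each $A\notin\mathbf S$ is uniform given $\mathbf N_A$. These conditions are linear equations in $f$, and they survive the marginalization of a variable of $\mathbf S$. This gives the following lemma.

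**Lemma 1**

1. *The $\mathbf S$-factors on $\mathbf N$ are the positive points of an affine space whose nonnegative points form a polytope. In particular, they form a convex set.*
2. *Summing an $\mathbf S$-factor over $A\in\mathbf S$ gives an $(\mathbf S\setminus A)$-factor on $\mathbf N\setminus A$.*
3. *A factor $f$ determines its conditional densities $f_A$, continuously. If $g$ is an $(\mathbf N\setminus\mathbf S)$-factor, then $fg$ is a density whose conditional densities along the order are the $f_A$ and the $g_A$.*

**Lemma 2** *Let $P$ be a compact set of positive densities, and let $\Lambda(p)$ be a finite list of conditional probabilities of $p$. The lexicographic maximizers of $\Lambda$ on $\operatorname{conv}P$ form the convex hull of its lexicographic maximizers on $P$.*

*Proof.* By compactness, $\Lambda$ has a lexicographic maximum $\Lambda^*$ on $P$. Let $p=\sum_k\alpha_kp_k$ be a convex combination with $\alpha_k>0$ and $p_k\in P$. Each entry of $\Lambda(p)$ is an average of the corresponding entries of the $\Lambda(p_k)$. The weights are strictly positive, because each $p_k$ gives the conditioning event positive probability.

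If every $\Lambda(p_k)$ equals $\Lambda^*$, so does $\Lambda(p)$. Otherwise, take the first position at which some $\Lambda(p_k)$ differs from $\Lambda^*$. Before that position, $\Lambda(p)$ agrees with $\Lambda^*$. At that position, no $\Lambda(p_k)$ exceeds $\Lambda^*$ and one is smaller. Hence $\Lambda(p)$ is lexicographically smaller than $\Lambda^*$. ◊

For $\mathbf T\subseteq\mathbf S$, call $\prod_{A\in\mathbf T}f_A$ the *$\mathbf T$-part* of an $\mathbf S$-factor $f$.

**Lemma 3** *Suppose $K(\mathbf N)=\operatorname{conv}(F\cdot G)=\operatorname{conv}(F'\cdot G')$ are splittings, where $F$ consists of $\mathbf T$-factors and $F'$ of $\mathbf S$-factors. Then*
$$\operatorname{conv}F=\operatorname{conv}(F_1\cdot F_2),$$
*where $F_1$ is a compact set of $(\mathbf S\cap\mathbf T)$-parts of members of $F'$, and $F_2$ is a compact set of $(\mathbf T\setminus\mathbf S)$-parts of members of $G'$.*

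*Proof.* Let $\Lambda(p)$ list all values of $p(A|\mathbf N_A)$ for all $A\notin\mathbf T$. The list $\Lambda(fg)$ depends only on $g$, and it determines $g$. So the maximizers on $F\cdot G$ form a set $F\cdot\{g_0\}$.

Each entry of $\Lambda(f'g')$ depends only on $f'$ or only on $g'$. As the entries are maximized in turn, the surviving pairs therefore remain a Cartesian product of compact sets. So the maximizers on $F'\cdot G'$ form a set $F'_0\cdot G'_0$. By Lemma 2,
$$(\operatorname{conv}F)\cdot\{g_0\}=\operatorname{conv}(F'_0\cdot G'_0).$$
Every member of $F'_0\cdot G'_0$ has $(\mathbf N\setminus\mathbf T)$-part $g_0$. Division by $g_0$ deletes exactly this part, and gives the result. ◊

### A.2 One order

**Theorem 1:** In the proof of Lemma 3, both $g_0$ and the set of maximizers are determined by $K$ and $\mathbf T$. Hence so is $\operatorname{conv}F$.

The collection $\mathbf N$ splits $K$, and complements of splitting collections split $K$. If $\mathbf S$ and $\mathbf T$ split $K$, Lemma 3 gives $K=\operatorname{conv}(F_1\cdot F_2\cdot G)$. Thus $\mathbf S\cap\mathbf T$ and $\mathbf T\setminus\mathbf S$ split $K$, and $K_{\mathbf T}=\operatorname{conv}(K_{\mathbf S\cap\mathbf T}\cdot K_{\mathbf T\setminus\mathbf S})$. Repeating this identity gives the product over atoms. ◊

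**Theorem 2:** For symmetry, exchange $F$ and $G$. For weak union, keep the same $F$ and $G$. For decomposition, sum the members of $G$ over $\mathbf W$ and use Lemma 1(2).

*Contraction.* Let $\mathbf N=\mathbf X\cup\mathbf Y\cup\mathbf Z$. The second premise gives $K(\mathbf N,\mathbf W)=\operatorname{conv}(F\cdot G)$. Here $F$ consists of $\mathbf T$-factors on $\mathbf N$, with $\mathbf X\subseteq\mathbf T$, and $G$ consists of the complementary factors, on $\mathbf Y\cup\mathbf Z\cup\mathbf W$. Summing over $\mathbf W$ shows that $\mathbf T$ splits $K(\mathbf N)$, with the same $F$.

The first premise splits $K(\mathbf N)$ along some $\mathbf S$ with $\mathbf X\subseteq\mathbf S\subseteq\mathbf X\cup\mathbf Z$. By Lemma 3, $\operatorname{conv}F=\operatorname{conv}(F_1\cdot F_2)$, where $F_1$ consists of $(\mathbf S\cap\mathbf T)$-factors on $\mathbf X\cup\mathbf Z$ and $F_2$ of $(\mathbf T\setminus\mathbf S)$-factors on $\mathbf Y\cup\mathbf Z$. Therefore
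$$K(\mathbf N,\mathbf W)=\operatorname{conv}\big(F_1\cdot(F_2\cdot G)\big).\tag{3}$$
The members of $F_2\cdot G$ are factors on $\mathbf Y\cup\mathbf Z\cup\mathbf W$, and $\mathbf X\subseteq\mathbf S\cap\mathbf T\subseteq\mathbf X\cup\mathbf Z$. This is the conclusion.

*Intersection.* Let $(F',G',\mathbf S)$ witness $(\mathbf X\perp\mathbf Y\mid\mathbf W,\mathbf Z)$, and let $(F,G,\mathbf T)$ witness $(\mathbf X\perp\mathbf W\mid\mathbf Y,\mathbf Z)$. Lemma 3, applied on $\mathbf N\cup\mathbf W$, again gives Expression (3), with $\mathbf X\subseteq\mathbf S\cap\mathbf T\subseteq\mathbf X\cup\mathbf Z$.

The conditional densities in $F_2$ and $G$ do not involve $\mathbf X$, and those in $F_1$ do not involve $\mathbf Y$. Each product $f_1f_2$ lies in $\operatorname{conv}F$, so it is a $\mathbf T$-factor on $\mathbf N$ by Lemma 1(1). By Lemma 1(3), the conditional densities of $f_1$ do not involve $\mathbf W$ either. This is the conclusion.

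*Other concepts.* Every extreme point in Definition 3 has the form $f(\mathbf x,\mathbf z)g(\mathbf y,\mathbf z)$, so strong independence holds. Both $K(\mathbf X|\mathbf y,\mathbf z)$ and $K(\mathbf X|\mathbf z)$ equal the convex hull of the normalized functions $f(\cdot,\mathbf z)$, for $f\in F$. The same argument applies to $\mathbf Y$, so epistemic independence holds. ◊

**Theorem 3:** ⇐ Take $\mathbf N^+,\mathbf X^+,\mathbf Y^+$ as in Section 3. Let $\mathbf S$ contain the nodes of $\mathbf N^+$ whose families meet $\mathbf X^+$. These families lie in $\mathbf X^+\cup\mathbf Z$, and all other families in $\mathbf N^+$ lie in $\mathbf Y^+\cup\mathbf Z$.

The marginal of the strong extension on $\mathbf N^+$ is $\operatorname{conv}(F\cdot G)$, where $F$ contains the products of local choices for $\mathbf S$, and $G$ those for $\mathbf N^+\setminus\mathbf S$. So $\mathbf X^+$ and $\mathbf Y^+$ are sequentially independent given $\mathbf Z$. Apply symmetry and decomposition.

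⇒ Each of $F$ and $G$ is represented by a hidden root, as in the transformation of Cano, Cano and Moral [1]. By compactness, $\operatorname{conv}F$ lies in the relative interior of the polytope of Lemma 1(1), for $\mathbf S$-factors on $\mathbf X\cup\mathbf Z$. Shrink that polytope slightly toward a positive point. Its vertices $f_1,\dots,f_n$ are now positive $\mathbf S$-factors, and $\operatorname{conv}F$ is still in its relative interior. So for some $\eta>0$, every member of $\operatorname{conv}F$ is a mixture of the $f_h$ with all weights at least $\eta$.

Take a root $H$ with $n$ values that precedes $\mathbf N$. Give it the credal set of all densities $\pi\ge\eta$ with $\sum_h\pi(h)f_h\in\operatorname{conv}F$. The parents of each $A\in\mathbf S$ are $H$ and the predecessors of $A$ in $\mathbf X\cup\mathbf Z$. Its conditional density given $H=h$ is the precise density $(f_h)_A$. Treat $G$ in the same way with another root $H'$.

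Summing the strong extension over $H$ and $H'$ gives $\operatorname{conv}(F\cdot G)$. No family meets both $\mathbf X\cup\{H\}$ and $\mathbf Y\cup\{H'\}$, so the required d-separation holds. ◊

**Theorem 4:** Sequential independence holds whenever one side is empty. So the first claim follows from Theorem 2 and [14]. By Theorem 3, the strong extension satisfies the Markov condition.

Let $K(\mathbf N)$ be any extension that satisfies the Markov condition. We show, by induction along the order, that every member of $K(\mathbf N_A,A)$ is a mixture of products of local choices. Predecessors are nondescendants. By decomposition and Theorem 2, each extreme point of $K(\mathbf N_A,A)$ has the form $p(\mathbf N_A)\,p(A|\operatorname{pa}(A))$. The second term is a local choice, and the first is a mixture of products by induction. At the last node, this places $K$ inside the strong extension. ◊

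### A.3 Two orders

Let $U_1\prec U_2$ be the exchanged variables, with values in $\mathbb Z_6$, and write $\mathbf U=(U_1,U_2)$. Choose further variables
$$U_2\prec H_1\prec H_2\prec J\prec R\prec X_0\prec Y_0\prec B_0\prec\dots\prec B_4\prec V\prec X\prec W\prec Y.$$
The variable $J$ has six values, $V$ has four, and the other new variables are binary.

Throughout this subsection, $\perp$ is a semi-graphoid concept that is sound for both orders. By Theorem 3, it accepts the statements of Example 1 under either order. Example 1 and contraction give the following rule.

**Appending.** Suppose $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ holds in $K$. Let $G$ be a compact set of positive conditional densities for new variables $\mathbf B$. Suppose they are conditioned only on variables of $\mathbf Y\cup\mathbf Z$ that precede all of $\mathbf B$ under $\prec$. Then $(\mathbf X\perp\mathbf Y,\mathbf B\mid\mathbf Z)$ holds in $\operatorname{conv}(K\cdot G)$.

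Write $s=u_1+u_2\in\mathbb Z_6$, and define
$$\chi=\cos\frac{\pi s}{3},\qquad \varphi_\theta=1+\frac23\cos\frac{\pi(s-\theta)}{3}\quad(\theta\in\mathbb Z_6).$$
Let $C$ range over the five cosets
$$\{0,3\},\quad\{1,4\},\quad\{2,5\},\quad\{0,2,4\},\quad\{1,3,5\}.$$
Let $e_C$ be the uniform density on $C$, and $e$ the uniform density on $\mathbb Z_6$. For $0<t<1$, put $\mu_C=te_C+(1-t)e$ and $M=\operatorname{conv}\{\mu_C\}$. Then $e\in M$.

The first Fourier coefficient of every $\mu\in M$ vanishes. Hence, for each $u_2$,
$$\sum_{u_1}\mu(u_1)\varphi_\theta=1,\qquad\sum_{u_1}\mu(u_1)\chi=0,\tag{4}$$
and likewise with $u_1$ and $u_2$ exchanged. In particular,
$$Q=\operatorname{conv}\{\mu(u_1)\nu(u_2)\varphi_\theta:\mu,\nu\in M,\ \theta\in\mathbb Z_6\}$$
is a credal set.

**Lemma 4** *There are $t<1$ and $0<\varepsilon<1/2$ such that every function $(1\pm\varepsilon\chi)\varphi_\theta$ is a positive multiple of a member of $Q$.*

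*Proof.* Let $C$ be a coset of the subgroup $C_0$. The set $M$ is invariant under translations, and
$$\sum_{j\in\mathbb Z_6}\mu_C(u_1+j)\,\mu_{C_0}(u_2-j)=t^2e_C(s)+(1-t^2)e(s).$$
So the cone generated by $Q$ contains all the functions $(t^2e_C+(1-t^2)e)\varphi_\theta$ of $s$. Let $\Gamma_t\subseteq\mathbb R^6$ be the cone that they generate.

Consider $t=1$. We have $3\varphi_0=(5,4,2,1,2,4)$. The five cosets cover each point twice, so $\varphi_0=\frac12\sum_C\mathbf 1_C\varphi_0$. Moreover,
$$\varphi_0=\tfrac34\varphi_1+\tfrac14\varphi_4\ \text{ on }\{1,4\},\qquad
\varphi_0=\tfrac14\varphi_2+\tfrac34\varphi_5\ \text{ on }\{2,5\}.$$
Thus $\varphi_0$ is a strictly positive combination of seven generators of $\Gamma_1$. Four of them span the coordinates $1,4,2,5$. The two generators from the three-element cosets supply the coordinates $0$ and $3$. So the seven span $\mathbb R^6$, and $\varphi_0$ is interior to $\Gamma_1$.

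By translation, every $\varphi_\theta$ is interior to $\Gamma_1$. A strictly positive representation by spanning vectors persists under small perturbations of the vectors and of the target. So any $t$ close enough to $1$ and any small enough $\varepsilon$ will do. ◊

Fix these $t$ and $\varepsilon$. The next lemma shows that any one member of a credal set can be marked without losing independence, even if that member does not factorize.

**Lemma 5** *There is $\beta>0$ with the following property. Let $\mathbf X$, $\mathbf Y$ and a further binary variable $B$ come after $R$. If $(\mathbf X\perp\mathbf Y)$ holds in a credal set $L$ and $p\in L$, then $(\mathbf X\perp\mathbf Y,B)$ holds in*
$$\operatorname{conv}\big(L\cdot\{c_0(b)\}\ \cup\ \{p\,c_\beta(b)\}\big).$$

*Proof.* *Step 1: both orders.* Choose six linearly independent positive densities $\omega_\theta$ for $J$. Let $\tilde M$ be generated by the densities $c_0(h)\mu(u)$, for $\mu\in M$, and by the *flagged* density $c_{1/2}(h)e(u)$. Consider
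$$\operatorname{conv}\{m_1(h_1,u_1)\,m_2(h_2,u_2)\,\varphi_\theta\,\omega_\theta(j):m_1,m_2\in\tilde M,\ \theta\in\mathbb Z_6\}.$$
By Expression (4), $m_2\varphi_\theta\omega_\theta$ is a conditional density given $U_1$. Example 1 under $\prec$ gives $(H_1\perp U_2,H_2,J\mid U_1)$. In the same way, Example 1 under $\prec'$ gives $(H_2\perp U_1,H_1,J\mid U_2)$.

Symmetry, decomposition and weak union now give $(J\perp H_1\mid\mathbf U)$ and $(J\perp H_2\mid H_1,\mathbf U)$. By contraction, $(J\perp H_1,H_2\mid\mathbf U)$.

*Step 2: a hidden dependence.* Append $(\mathbf X,\mathbf Y,R)$ with the conditional densities
$$q(\mathbf x,\mathbf y)\,c_{\pm1/2}(r)\quad(q\in L),\qquad\qquad p(\mathbf x,\mathbf y)\,c_{2\varepsilon h_1h_2\chi}(r).$$
Then sum over $H_1$ and $H_2$. The mean of $H_1H_2$ is $1/4$ when both generators of $\tilde M$ are flagged, and is zero otherwise. The resulting credal set is therefore generated by
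$$q\,c_{\pm1/2}(r)\,\mu(u_1)\nu(u_2)\,\varphi_\theta\,\omega_\theta
\qquad\text{and}\qquad
\tfrac1{36}\,p\,c_{\varepsilon\chi/2}(r)\,\varphi_\theta\,\omega_\theta,\tag{5}$$
with $q\in L$ and $\mu,\nu\in M$. By appending, decomposition, weak union and symmetry, it satisfies $(\mathbf X\perp J\mid\mathbf Y,R,\mathbf U)$.

Now sum over $J$. Note that
$$c_{\varepsilon\chi/2}=\tfrac12(1+\varepsilon\chi)c_{1/2}+\tfrac12(1-\varepsilon\chi)c_{-1/2}.$$
By Lemma 4, generators of the second kind become mixtures of generators of the first kind. The marginal credal set for $(\mathbf X,\mathbf Y,R,\mathbf U)$ is thus $\operatorname{conv}(L\cdot\{c_{\pm1/2}\}\cdot Q)$.

This set is obtained from $L$ by appending $(R,\mathbf U)$ with unconditional densities. So it satisfies $(\mathbf X\perp\mathbf Y,R,\mathbf U)$. By contraction, the set generated by Expression (5) satisfies $(\mathbf X\perp\mathbf Y,R,\mathbf U,J)$.

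*Step 3: the mark.* Choose functions $\ell_\theta$ such that $\sum_j\ell_\theta(j)\omega_{\theta'}(j)$ is $1$ for $\theta=\theta'$ and $0$ otherwise. Append $B$ with conditional mean
$$\delta\,r\,\chi\sum_\theta\ell_\theta(j)/\varphi_\theta,$$
where $\delta>0$ is small enough to keep this in $(-1,1)$.

Under every generator in Expression (5), $B$ is stochastically independent of $(\mathbf X,\mathbf Y)$. For generators of the first kind, its mean is zero by Expression (4). For those of the second kind, its mean is $\frac{\delta\varepsilon}{72}\sum_{\mathbf u}\chi^2=\delta\varepsilon/4$. Decomposition gives the lemma with $\beta=\delta\varepsilon/4$. ◊

**Theorem 5:** We construct a single dependent density for which $(X\perp Y)$ holds.

*Step 1: a precise marginal.* By Example 1, $(X_0\perp Y_0)$ holds in the set generated by the four products $c_{\pm1/2}(x_0)c_{\pm1/2}(y_0)$. This set contains $p=(1+x_0y_0/4)/4$. Use Lemma 5 to mark $p$ with $B_0$, on the side of $X_0$. Append $X$ on that side with conditional mean $x_0b_0/2$, and sum over $X_0$ and $B_0$.

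We obtain $(X\perp Y_0)$ in the set $L_0$ generated by $c_0(x)c_{\pm1/2}(y_0)$ and
$$m=(1+\kappa xy_0)/4,\qquad\kappa=\beta/8.$$
In every member of $L_0$, the variable $X$ is uniform.

*Step 2: densities near the uniform one.* Apply Lemma 5 four times on the side of $Y_0$. At the $k$-th application, mark $m\prod_{1\le i<k}c_0(b_i)$ with $B_k$. The resulting set is generated by $L_0$ with four independent uniform marks, and by four copies of $m$ with independent marks. In the $k$-th copy, $B_k$ has mean $\beta$ and the other marks have mean zero.

Take any four densities for $(X,V)$ with uniform marginal for $X$, and write them as
$$p_k(x,v)=\tfrac12\big(\tfrac14+a_k(v)+x\,d_k(v)\big),\qquad\sum_va_k(v)=\sum_vd_k(v)=0.$$
If they are close enough to the uniform density, then
$$g(v|y_0,b_1,\dots,b_4)=\frac14+\frac1\beta\sum_{k=1}^4b_k\Big(a_k(v)+\frac{y_0\,d_k(v)}{\kappa}\Big)$$
is a positive conditional density. Append $V$ with $g$, and marginalize to $(X,V)$.

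The unmarked generators give the uniform density. The $k$-th copy of $m$ gives $p_k$, because $Y_0$ has mean $\kappa x$ given $x$. So $(X\perp V)$ holds in the set generated by $p_1,\dots,p_4$ and the uniform density.

*Step 3: a single density.* Write the values of $V$ as pairs $(v_1,v_2)\in\{\pm1\}^2$. For small $\gamma>0$ and $i,l=\pm1$, define
$$f_i(v)=\frac{1+i\gamma v_1}{4},\qquad g_l(x|v)=\frac12\Big(1+\frac{l\gamma\,xv_2}{1+l\gamma v_1}\Big).$$
The four densities $f_ig_l$ make $X$ uniform, and they tend to the uniform density as $\gamma\to0$. Their convex hull contains the uniform density, which equals $(f_1g_1+f_{-1}g_{-1})/2$. By Step 2, $(X\perp V)$ holds in $\operatorname{conv}\{f_ig_l\}$.

Consider $\operatorname{conv}\{c_{i/2}(w)f_i(v)g_l(x|v)\}$. Its marginal for $(X,V)$ is the set just described. It satisfies $(X\perp W\mid V)$ by Example 1, because $V\prec X$. By contraction, it satisfies $(X\perp V,W)$.

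The densities $c_{1/2}$ and $c_{-1/2}$ are linearly independent. So there is a function $\psi$ with
$$\sum_wc_{i/2}(w)\,\psi(v_1,w)=\frac{v_1}{1+i\gamma v_1}\qquad(i=\pm1).$$
Append $Y$ with conditional mean $\rho\,v_2\,\psi(v_1,w)$, for small $\rho>0$. By decomposition, $(X\perp Y)$ holds.

Under each of the four generators, $E[X]=E[Y]=0$, and
$$E[XY]=\frac\rho2\sum_{v_1=\pm1}\frac{l\gamma v_1}{1+l\gamma v_1}=-\frac{\rho\gamma^2}{1-\gamma^2}.$$
These three moments determine the density of $(X,Y)$, and they do not depend on $i$ or $l$. Thus $K(X,Y)$ consists of one density, which does not factorize. The concept is not proper. ◊
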